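# Instance-Optimal Model Identification in Gaussian Error-in-Variables Regression with Fixed Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the coefficient vector $\beta$ in error-in-variables regression with an arbitrary deterministic $n\times p$ design. The noise is independent and Gaussian, with variance one in the covariates and known variance $\sigma^2$ in the response, and no entries are missing. Our benchmark is an oracle who knows the design and $\beta$ up to rotation. For $p>n$ and $\delta\in(0,1]$, we give an explicit spectral estimator whose squared $\ell_2$ risk is at most the oracle's risk at an instance rescaled by $\sqrt{1+\delta}$, plus $C(\sigma^2+\|\beta\|^2)\delta^{-4}(p-n)^{-1/2}$. The leading constant is one, and there is no condition on rank, singular values or sparsity. The order $(p-n)^{-1/2}$ is optimal up to a logarithm when $p-n\le n^2$. For fixed $\delta$, a remainder that vanishes uniformly over all designs is attainable if and only if $p-n\to\infty$. A corresponding guarantee follows for out-of-sample prediction under any covariate shift with a bounded second-moment matrix.

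## 1. Introduction

We observe
$$Z=X+W\in\mathbb R^{n\times p},\qquad y=X\beta+\sigma\varepsilon\in\mathbb R^n, \tag{1}$$
where $X$ and $\beta$ are deterministic and unknown, and $W$ and $\varepsilon$ are noise. Principal component regression (PCR) estimates $\beta$ by regressing $y$ on the top $k$ singular components of $Z$. Agarwal, Shah and Shen (2020) proved that PCR recovers the minimum-norm coefficient vector when $X$ has low rank, its nonzero singular values are well above the noise, and $k$ equals the rank.

They left three matters open: designs that are not low rank, whether a softer treatment of the singular values beats truncation, and a lower bound for the design in hand instead of one picked by the analyst. These lead to two questions.

> **Q1:** Can one estimator reach the best possible identification error at every fixed design?
>
> **Q2:** For which $(n,p)$ is this possible, and what does it cost not to know the design?

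Cross-validation does not answer Q1. It targets the best predictor from noisy covariates, which is an attenuated version of $\beta$.

### 1.1 Contributions

All results assume independent Gaussian noise with known variances and fully observed $Z$.

*Model identification.* For $p>n$, we construct a spectral estimator that matches, up to a small rescaling and an additive remainder, an oracle who knows $(X,\beta)$ up to rotation (Theorem 4.1). The oracle may use any algorithm. The bound is non-asymptotic and holds for every $X$ and $\beta$.

*The cost of adaptation.* The remainder depends on the dimensions only through $(p-n)^{-1/2}$. When $p-n\le n^2$, no estimator improves this by more than a logarithm. When $p\le n$, every estimator has a constant remainder at some design (Theorem 4.2).

*Out-of-sample prediction.* The same estimator yields near-oracle predictions under worst-case covariate shift with a bounded second-moment matrix (Corollary 4.3).

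### 1.2 Organization

Section 2 describes the estimator and Section 3 the benchmark. Section 4 states the results, and Section 5 translates them to synthetic controls. Section 6 covers related work and Section 7 concludes. The theorems are proved in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between lines. The Poisson kernel is $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$. Throughout,
$$d=p-n,\qquad \tau^2=\sigma^2+\|\beta\|^2 .$$

## 2. The Estimator

### 2.1 Description of Algorithm

Let $p>n$, and let $Z=\sum_{i=1}^n s_iu_iv_i^T$ be the singular value decomposition. Choose $\delta\in(0,1]$ and set $\eta=\delta/7$ and $x_0=\eta\sqrt d$.

*I: Local coefficients.* For $x>0$, put $\zeta=x+\mathrm i\eta$ and
$$R=(ZZ^T-\zeta^2I)^{-1},\qquad T=\operatorname{tr}R,\qquad D=1+T,$$
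$$\hat q=\frac{y^TRy-\sigma^2T}{1+T},\qquad N^2=\frac{\operatorname{Im}(\zeta\,y^TRy)}{\eta}. \tag{2}$$
Define
$$\hat a(x)=\begin{cases}\dfrac{\operatorname{Im}\hat q}{\eta N^2}&\text{if }x\ge x_0,\ \operatorname{Re}D\ge\frac14\text{ and }N>\sigma,\\[2mm] 0&\text{otherwise.}\end{cases}$$

*II: Smoothing.* Output
$$\hat\beta=\sum_{i=1}^nh(s_i)\langle u_i,y\rangle v_i,\qquad h(s)=\int_0^\infty\big[P_\eta(x-s)-P_\eta(x+s)\big]\hat a(x)\,dx. \tag{3}$$
Since $N\to0$ as $x\to\infty$, the function $\hat a$ is bounded with compact support. The computation takes one singular value decomposition and $n$ one-dimensional integrals.

### 2.2 Useful Properties

The vector $Z^TRy$ is ridge regression with the complex penalty $-\zeta^2$. The statistic $\hat q$ estimates its unobservable inner product with $\beta$. As a result, $\hat a(x)$ estimates the slope of $\langle v_i,\beta\rangle$ on $\langle u_i,y\rangle$ among components with $s_i$ near $x$. PCR fixes this slope at $1/s_i$ or $0$.

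An estimator $\phi$ is *equivariant* if $\phi(UZV^T,Uy)=V\phi(Z,y)$ for all orthogonal $U,V$. The estimator (3) is equivariant. So are PCR, soft singular value thresholding, ridge regression and partial least squares.

## 3. Problem Setup

### 3.1 Assumptions

**Assumption 3.1 (Noise).** The entries of $W$ and $\varepsilon$ are independent $\mathcal N(0,1)$ variables, and $\sigma>0$ is known.

Any known variance for the entries of $W$ reduces to this case by scaling. We assume nothing about $(X,\beta)$. The target may be any vector with $\mathbb Ey=X\beta$, including the one of minimum norm.

### 3.2 The Oracle

Let $\mathcal R(\phi;X,\beta)=\mathbb E\|\phi(Z,y)-\beta\|^2$ under (1). Define
$$\mathcal R^*(X,\beta)=\inf_\phi\ \sup_{U\in O(n),\,V\in O(p)}\mathcal R(\phi;UXV^T,V\beta),$$
where the infimum is over all measurable estimators. The minimizer may use every singular value of $X$ and the size of the component of $\beta$ along every singular direction.

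**Property 3.1.** *Every equivariant $\phi$ has $\mathcal R(\phi;X,\beta)\ge\mathcal R^*(X,\beta)$. Equality holds for the posterior mean of $V\beta$ under Haar-distributed $(U,V)$, which is bounded and equivariant.*

This is standard: an equivariant estimator has constant risk over rotations, and a Bayes rule with constant risk is minimax.

We compare with the oracle at the nearby instance
$$X_\delta=X/\sqrt{1+\delta},\qquad \beta_\delta=\sqrt{1+\delta}\,\beta .$$
It has the same row space and the same mean response as $(X,\beta)$. Equivalently, the oracle's covariate noise variance and its loss are both multiplied by $1+\delta$.

## 4. Main Results

### 4.1 Model Identification

**Theorem 4.1.** *Let Assumption 3.1 hold, with $p>n$ and $\delta\in(0,1]$. For every $X$ and $\beta$, the estimator (3) satisfies*
$$\mathcal R(\hat\beta;X,\beta)\le\mathcal R^*(X_\delta,\beta_\delta)+\frac{C(\sigma^2+\|\beta\|^2)}{\delta^4\sqrt{p-n}} .$$

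*Interpretation.* The design may have full rank, repeated singular values, and any number of factors below the detection threshold. Up to the rescaling and the remainder, no equivariant method improves on (3), even one that is nonlinear in $y$ and tuned using the true spectrum.

The theorem also gives minimax bounds with leading constant one. Over any rotation-invariant class of instances, the worst-case risk of $\hat\beta$ is at most the minimax risk of the rescaled class plus the largest remainder over the class.

The rescaling disappears after averaging over scales.

**Corollary 4.1.** *In Theorem 4.1, take $\delta=d^{-1/10}$. For $t\in[0,1]$, the gap $g(t)=\mathcal R(\hat\beta;X_t,\beta_t)-\mathcal R^*(X_t,\beta_t)$ is nonnegative, and*
$$\int_0^1g(t)\,dt\le C\tau^2d^{-1/10}.$$

*Proof.* Nonnegativity is Property 3.1. The quantity $r(t)=\mathcal R^*(X_t,\beta_t)/(1+t)$ is the oracle risk for $(X,\beta)$ at covariate noise variance $1+t$. It is therefore nondecreasing and at most $\|\beta\|^2$. Since $(1+t)(1+\delta)\le1+t+2\delta$, Theorem 4.1 gives
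$$g(t)\le2\delta\|\beta\|^2+2[r(t+2\delta)-r(t)]+C\tau^2\delta^{-4}d^{-1/2}.$$
The bracket integrates to at most $2\delta\|\beta\|^2$. ∎

*PCR lacks this property.* Take $p=2n\to\infty$ and $\sigma=1$. Let $X$ have rank one with singular value $\sqrt{2n}$, and let $\beta$ be its unit right singular vector. The spiked-model limits of Benaych-Georges and Nadakuditi (2012) give, up to a common sign, $\langle v_1,\beta\rangle\to1/2$ and $\langle u_1,y\rangle/s_1\to1/3$. For every $k\ge1$, multiplying the first PCR coefficient by $3/2$ thus lowers the risk by $1/36-o(1)$. A positive gap persists for all small $t$.

### 4.2 The Cost of Adaptation

**Theorem 4.2.** *Let Assumption 3.1 hold, with $n,p\ge1$ and $\delta\in[0,1]$. For every estimator $\phi$, there are $X$ and $\beta\in\operatorname{rowspan}(X)$ with $\|\beta\|\le2\sigma$ such that*
$$\mathcal R(\phi;X,\beta)\ge2\,\mathcal R^*(X_\delta,\beta_\delta)+c\,\sigma^2\times\begin{cases}1,&p\le n,\\[1mm] \min\Big\{\dfrac nd,\ \dfrac1{\sqrt d\,\log(2d)}\Big\},&p>n.\end{cases}$$

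Define the minimax regret
$$\operatorname{Reg}_\delta(n,p)=\inf_\phi\sup_{X,\beta}\frac{\mathcal R(\phi;X,\beta)-\mathcal R^*(X_\delta,\beta_\delta)}{\sigma^2+\|\beta\|^2}.$$
The two theorems immediately give the following.

**Corollary 4.2.** *Let Assumption 3.1 hold and fix $\delta\in(0,1]$. Along any sequence of dimensions, $\operatorname{Reg}_\delta(n,p)\to0$ if and only if $p-n\to\infty$. If $1\le d\le n^2$, then*
$$\frac c{\sqrt d\,\log(2d)}\le\operatorname{Reg}_\delta(n,p)\le\frac C{\delta^4\sqrt d}.$$

*Interpretation.* Each very strong factor in effect removes one row and one column from the problem. This changes $p/n$ but preserves $p-n$, which is why the difference governs the answer. If $p\le n$, what remains can be a single weakly measured regressor, whose coefficient the oracle knows up to sign.

### 4.3 Out-of-Sample Prediction

Let $Z'=X'+W'\in\mathbb R^{m\times p}$ be test covariates, where $W'$ has independent $\mathcal N(0,1)$ entries and is independent of everything else. Let $\mathcal T_\kappa$ be the class of test designs, deterministic or random and independent of the noise, with
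$$\mathbb E[X'^TX']/m\preceq\kappa I .$$
No relation between the row spaces of $X'$ and $X$ is required.

The error of a predictor $\hat y'$ is $\mathrm{MSE}=\mathbb E\|\hat y'-X'\beta\|^2/m$. Let $\mathcal P^*(X,\beta)$ be its minimax value over rotations of $(X,\beta)$ and over $\mathcal T_\kappa$, among all functions of $(Z,y,Z')$.

**Corollary 4.3.** *In the setting of Theorem 4.1, let $\lambda=\kappa/(1+\kappa)$. Then $\mathcal P^*(X,\beta)=\lambda\|\beta\|^2+\kappa\lambda\,\mathcal R^*(X,\beta)$, and $\hat y'=\lambda Z'\hat\beta$ satisfies*
$$\sup_{\mathcal T_\kappa}\mathrm{MSE}\le\mathcal P^*(X_\delta,\beta_\delta)+C\kappa\tau^2\delta^{-4}d^{-1/2}.$$

*Proof.* For any estimator $\phi$, the predictor $\lambda Z'\phi$ has
$$\mathrm{MSE}\le\mathbb E\big[\kappa\|\lambda\phi-\beta\|^2+\lambda^2\|\phi\|^2\big]=\lambda\|\beta\|^2+\kappa\lambda\,\mathbb E\|\phi-\beta\|^2 .$$
Equality holds when $X'$ has independent $\mathcal N(0,\kappa)$ entries. For that test design and the Haar prior, the Bayes predictor is $\lambda Z'\phi$ with $\phi$ the posterior mean. Property 3.1 now gives the formula for $\mathcal P^*$, and Theorem 4.1 gives the bound. ∎

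### 4.4 Discussion

The remainder in Theorem 4.1 is additive, so the theorem is informative when the oracle risk is large compared with $\tau^2/\sqrt d$. It does not sharpen the faster rates of Agarwal et al. (2020) for strong factors. Their results also allow sub-Gaussian noise and missing entries, which ours do not.

Corollary 4.3 does not exploit subspace inclusion when it holds. The designs in Theorem 4.2 can have very large singular values, so adaptation over a restricted class of designs may be possible when $p\le n$. We have not optimized the power of $\delta$.

## 5. Synthetic Controls

Let the columns of $Z$ be the outcomes of $p$ donors over $n$ pre-treatment periods, and let $y$ be the outcomes of the treated unit (Abadie et al., 2010). Then $\beta$ is a vector of unconstrained synthetic control weights.

Under Assumption 3.1, and with more donors than periods, Theorem 4.1 estimates these weights without choosing a number of factors or assuming that the factors are strong. Corollary 4.2 says that matching the oracle uniformly over panels requires the excess of donors over periods to diverge. Corollary 4.3 applies to the counterfactual trajectory.

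## 6. Related Works

**Principal component regression.** The closest work is Agarwal et al. (2020), which builds on Agarwal et al. (2021). For clean random designs, Kim et al. (2026) show that tuned PCR dominates monotone spectral filters up to constants, and Zhao (2026) shows that correcting the retained eigenvalues can improve on it. Lu et al. (2026) attain the prediction risk of the best spectral filter using leave-one-out fitting. Our design is deterministic, our loss cannot be cross-validated, and our benchmark is not restricted to spectral filters.

**Error-in-variables.** Gleser (1981) and Fuller (1987) treat fixed dimension. Rosenbaum and Tsybakov (2010) and Loh and Wainwright (2012) treat sparse coefficients. Dang et al. (2027) study prediction with Gaussian random designs and vanishing measurement error. Under source conditions, they obtain minimax rates and instance-optimal rates among spectral filters.

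**Equivariant estimation.** Competing with an oracle who knows the parameter up to a symmetry goes back to Robbins (1951) and Stein (1956). Estimating an oracle shrinkage rule through resolvents is the idea of Ledoit and Péché (2011), developed for additive noise by Bun et al. (2016). Formula (2) follows that approach.

The factor $1+T$ is familiar from the information-plus-noise model (Dozier and Silverstein, 2007). The bound $\operatorname{Re}(1+T)\ge1/2$ is known for its deterministic approximation (see Loubaton and Vallet, 2011). Lemma A.2 is a finite-sample version that is uniform in $X$. The weighted perturbation argument in Appendix B is in the style of Jirak and Wahl (2020).

## 7. Conclusion

With known Gaussian noise and $p-n$ large, one explicit spectral filter is close to optimal for model identification at every fixed design. It remains open to remove the rescaling at each individual instance and to close the logarithmic gap in Corollary 4.2. Missing entries and heteroskedastic noise break the rotational symmetry and would need a different benchmark.

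## Appendix A. Proof of Theorem 4.1

Almost surely $Z$ has rank $n$ and $y\ne0$. Let $\Pi$ project onto the null space of $Z$, which has dimension $d$.

Extend the singular triples to $\mathcal I=\{\pm1,\dots,\pm n\}$ by
$$s_{-i}=-s_i,\qquad u_{-i}=u_i,\qquad v_{-i}=-v_i .$$
Then $Zv_i=s_iu_i$ and $Z^Tu_i=s_iv_i$ for all $i\in\mathcal I$. In this appendix, subscripts on vectors denote singular coordinates. Vectors of length $n$ use the $u_i$, as in $y_i=u_i^Ty$. Vectors of length $p$ use the $v_i$, as in $\beta_i=v_i^T\beta$. Expressions such as $\beta-ay$ refer to these coordinate sequences.

For $x>0$, define
$$\omega_i=P_\eta(x-s_i)=\frac{\eta}{\pi|s_i-\zeta|^2},\qquad \|f\|_x^2=\sum_{i\in\mathcal I}\omega_i|f_i|^2 .$$
Let $q=\beta^TZ^TRy$. Partial fractions give
$$\|y\|_x^2=\frac{2\eta N^2}\pi,\qquad \sum_{i\in\mathcal I}\omega_i\beta_iy_i=\frac{2\operatorname{Im}q}{\pi},\qquad N^2=|\zeta|^2\|Ry\|^2+\|Z^TRy\|^2. \tag{4}$$

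For each $i$ we have $\int_0^\infty(\omega_i+\omega_{-i})\,dx=1$. Hence $\int_0^\infty\|f\|_x^2\,dx=\|(I-\Pi)f\|^2$ for $f\in\mathbb R^p$. Applying Jensen's inequality to each coordinate of (3) gives
$$\|\hat\beta-\beta\|^2\le\|\Pi\beta\|^2+\int_0^\infty\|\beta-\hat a(x)y\|_x^2\,dx. \tag{5}$$
Finally, define the set where the spectrum is dense:
$$\mathcal X=\Big\{x\ge x_0:\ \sum_{i\in\mathcal I}\omega_i\ge\frac8{\pi\eta}\Big\}.$$

*Key lemmas.* The first says that a smooth equivariant estimator is close to a spectral filter on $\mathcal X$, and close to zero below $x_0$.

**Lemma A.1.** *Let $\phi$ be equivariant and differentiable in $Z$, and put $\mathcal D=\sum_{k,l}\|\partial\phi/\partial Z_{kl}\|^2$. Then*
$$\int_0^{x_0}\|\phi\|_x^2\,dx+\int_{\mathcal X}\min_{a\in\mathbb R}\|\phi-ay\|_x^2\,dx\le40\eta^2\mathcal D .$$

The second controls the denominator in (2).

**Lemma A.2.** *If $p>n$, then for every $X$ and $x>0$, $\ \mathbb P(\operatorname{Re}D<1/4)\le16/(x\eta)^2$.*

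The third bounds the cost of estimating the local slope, together with the loss outside $\mathcal X$.

**Lemma A.3.** *For every $x\ge x_0$,*
$$\mathbb E\|\beta-\hat a(x)y\|_x^2\le\mathbb E\Big[\mathbf 1\{x\in\mathcal X\}\min_{a\in\mathbb R}\|\beta-ay\|_x^2\Big]+\frac{C\tau^2}{\eta^3x^2}.$$

*Completing the proof.* Let $\psi_0$ be the posterior mean of Property 3.1 for $(X_\delta,\beta_\delta)$. Let $\Xi$ be an independent standard Gaussian $n\times p$ matrix, and set
$$\psi=\frac1{\sqrt{1+\delta}}\,\psi_0\Big(\frac{Z+\sqrt\delta\,\Xi}{\sqrt{1+\delta}},\,y\Big),\qquad \phi(Z,y)=\mathbb E_\Xi\,\psi .$$
The arguments of $\psi_0$ follow model (1) with parameters $(X_\delta,\beta_\delta)$. Thus $(1+\delta)\,\mathbb E\|\psi-\beta\|^2=\mathcal R^*(X_\delta,\beta_\delta)$.

The estimator $\phi$ is equivariant and smooth in $Z$, with $\partial\phi/\partial Z_{kl}=\delta^{-1/2}\mathbb E_\Xi[\psi\,\Xi_{kl}]$. Bessel's inequality gives $\delta\mathcal D\le\mathbb E_\Xi\|\psi-\phi\|^2$. Therefore
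$$(1+\delta)\,\mathbb E\big[\|\phi-\beta\|^2+\delta\mathcal D\big]\le\mathcal R^*(X_\delta,\beta_\delta). \tag{6}$$

Equivariance with $U=I$ and $V=I-2\Pi$ shows that $\Pi\phi=0$. Using Lemma A.1 and $(b+b')^2\le(1+\delta)(b^2+b'^2/\delta)$,
$$\|\Pi\beta\|^2+\int_0^{x_0}\|\beta\|_x^2\,dx+\int_{\mathcal X}\min_a\|\beta-ay\|_x^2\,dx\le(1+\delta)\Big[\|\beta-\phi\|^2+\frac{40\eta^2}\delta\mathcal D\Big].$$
Since $40\eta^2\le\delta^2$, the expectation of the right side is bounded by (6). Now (5) and Lemma A.3 yield
$$\mathbb E\|\hat\beta-\beta\|^2\le\mathcal R^*(X_\delta,\beta_\delta)+\int_{x_0}^\infty\frac{C\tau^2}{\eta^3x^2}\,dx=\mathcal R^*(X_\delta,\beta_\delta)+\frac{C\tau^2}{\eta^4\sqrt d}.\qquad∎$$

### A.1 Proof of Lemma A.1

Write $\phi'[E]$ for the derivative in $Z$ in the direction $E$. Let $\Omega$ and $\Omega'$ be antisymmetric with $\Omega y=0$. Differentiating the equivariance relation along $(e^{t\Omega},e^{t\Omega'})$ gives
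$$\phi'[\Omega Z-Z\Omega']=\Omega'\phi. \tag{7}$$

*Small singular values.* For $i>0$ and a unit vector $v$ in the null space of $Z$, take $\Omega=0$ and $\Omega'=vv_i^T-v_iv^T$. Since $\Pi\phi=0$, (7) reads $s_i\phi'[u_iv^T]=\phi_iv$. Summing over $i$ and over an orthonormal basis of the null space,
$$d\sum_{i>0}\phi_i^2/s_i^2\le\mathcal D .$$

For $s>0$ we have $\int_{-x_0}^{x_0}P_\eta(x-s)\,dx\le4x_0^2/s^2$. This is trivial if $s<2x_0$. Otherwise the integral is at most $8x_0\eta/(\pi s^2)$, and $\eta\le x_0$. Hence
$$\int_0^{x_0}\|\phi\|_x^2\,dx\le4x_0^2\mathcal D/d=4\eta^2\mathcal D .$$

*The dense set.* Take $i,j,l\in\mathcal I$ with $|l|\notin\{|i|,|j|\}$. With sums over the three cyclic permutations of $(i,j,l)$, put
$$\Omega=\sum_{\rm cyc}y_l(u_iu_j^T-u_ju_i^T),\qquad \Omega'=\sum_{\rm cyc}y_l(v_iv_j^T-v_jv_i^T).$$
Direct calculation gives $\Omega y=0$ and
$$\Omega Z-Z\Omega'=\sum_{\rm cyc}y_l(s_j-s_i)(u_iv_j^T+u_jv_i^T),\qquad v_l^T\Omega'\phi=y_j\phi_i-y_i\phi_j .$$
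Let $J_{ij}=\phi'[u_iv_j^T+u_jv_i^T]$, so that $\sum_{i,j\in\mathcal I}\|J_{ij}\|^2\le16\mathcal D$. By (7),
$$(y_j\phi_i-y_i\phi_j)^2\le3\sum_{\rm cyc}y_l^2(s_i-s_j)^2\|J_{ij}\|^2. \tag{8}$$

Multiply (8) by $\omega_i\omega_j\omega_l$ and sum over all admissible triples. Each weight is at most $1/(\pi\eta)$, and at most four values of $l$ are excluded. For $x\in\mathcal X$, the admissible $l$ therefore carry total weight at least $4/(\pi\eta)$. Lagrange's identity gives
$$\sum_{i,j}\omega_i\omega_j(y_j\phi_i-y_i\phi_j)^2=2\|y\|_x^2\min_a\|\phi-ay\|_x^2 .$$
After cancelling $\|y\|_x^2$ from both sides,
$$\min_a\|\phi-ay\|_x^2\le\frac{9\pi\eta}8\sum_{i,j}\omega_i\omega_j(s_i-s_j)^2\|J_{ij}\|^2 .$$
Finally, $\int_{\mathbb R}\omega_i\omega_j\,dx=P_{2\eta}(s_i-s_j)$ and $s^2P_{2\eta}(s)\le2\eta/\pi$. The integral over $\mathcal X$ is thus at most $36\eta^2\mathcal D$. ∎

### A.2 Proof of Lemma A.2

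The unordered eigenvalues of $ZZ^T$ have density (James, 1964)
$$f(\lambda)\propto H(\lambda)\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(d-1)/2}e^{-\lambda_i/2}.$$
Here $H(\lambda)=\mathbb E\exp\langle U\operatorname{diag}(\sqrt\lambda)V^T,X\rangle$, where $U$ and $V$ are independent uniform orthonormal $n$-frames in $\mathbb R^n$ and $\mathbb R^p$. The function $H$ is even and convex in each $\sqrt{\lambda_i}$, so it is nondecreasing in each $\lambda_i$.

Let $F_i\ge0$ be bounded and Lipschitz. Then $\int_0^\infty\partial_i(F_if)\,d\lambda_i\le0$. Since $d\ge1$, we may drop the nonnegative terms $(d-1)/(2\lambda_i)$ and $\partial_i\log H$ from $\partial_i\log f$. This gives
$$\mathbb E\sum_i\Big[\partial_iF_i+F_i\Big(\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\frac12\Big)\Big]\le0. \tag{9}$$

Put $\gamma=\operatorname{Im}\zeta^2=2x\eta$ and $r_i=(\lambda_i-\zeta^2)^{-1}$, so that $\operatorname{Im}r_i=\gamma|r_i|^2$. Define
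$$\rho_i=\frac{\operatorname{Im}r_i}{\operatorname{Im}T},\qquad Q=\Big(-\operatorname{Re}T-\frac12\Big)_+,\qquad F_i=\rho_iQ .$$
Symmetrizing in $i$ and $j$,
$$\sum_{i\ne j}\frac{\operatorname{Im}r_i}{\lambda_i-\lambda_j}=-\frac12\operatorname{Im}\Big(T^2-\sum_ir_i^2\Big)\ge\operatorname{Im}T\Big(-\operatorname{Re}T-\frac1{2\gamma}\Big).$$
Also $\sum_i\rho_i=1$, $|\partial_i\rho_i|\le\rho_i/\gamma$ and $|\partial_iQ|\le\gamma^{-2}$. Substituting in (9),
$$\mathbb EQ^2\le\frac3{2\gamma}\,\mathbb EQ+\frac1{\gamma^2}.$$
It follows that $\mathbb EQ^2\le4/\gamma^2$. The event $\operatorname{Re}D<1/4$ is the event $Q>1/4$, and Markov's inequality finishes the proof. ∎

### A.3 Proof of Lemma A.3

*Separating the residual.* Write $\beta=te$ with $t=\|\beta\|$ and $\|e\|=1$. Set
$$w=Ze,\qquad A=ZZ^T-ww^T,\qquad \xi=Z\beta-y=tWe-\sigma\varepsilon,\qquad \bar w=w-t\xi/\tau^2 .$$
The vector $\xi\sim\mathcal N(0,\tau^2I)$ is uncorrelated with $\bar w$ and with $Z(I-ee^T)$. It is therefore independent of $(A,\bar w)$. Moreover, $y=t\bar w-\sigma^2\xi/\tau^2$.

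Define
$$G=(A-\zeta^2I)^{-1},\qquad K=\big[(A+|\zeta|^2I)GG^*\big]^{1/2},\qquad \nu=\|K\|_F .$$
The matrix $K$ is real. Its squared eigenvalues are the values of
$$F(s)=\frac{s^2+|\zeta|^2}{|s^2-\zeta^2|^2}=\frac12\Big(\frac1{|s-\zeta|^2}+\frac1{|s+\zeta|^2}\Big)$$
at the square roots of the eigenvalues of $A$. Consequently, for every vector $f$,
$$\|K\|\le1/\eta,\qquad x\|Gf\|\le\|Kf\|,\qquad x\|G\|_F\le\nu,\qquad (A+|\zeta|^2I)^{-1}\preceq K^2 .$$

The total variation of $F$ on $[0,\infty)$ is at most $\eta^{-2}$. Eigenvalue interlacing therefore gives $\nu^2\le\frac\pi{2\eta}\sum_{i\in\mathcal I}\omega_i+\eta^{-2}$. In particular,
$$\nu\le3/\eta\qquad\text{if }x\notin\mathcal X. \tag{10}$$

The rank-one update formulas are $R=G-Gww^TR=G-Rww^TG$ and $Rw=Gw/(1+w^TGw)$. Since $|1+w^TGw|\ge2x\eta\|Gw\|^2$,
$$|T-\operatorname{tr}G|\le\|Rw\|\,\|Gw\|\le\frac1{2x\eta}. \tag{11}$$
We also have $\|Rw\|\le\|RZ\|\le1/\eta$.

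Let $q_0=w^TRy$, so that $q=tq_0$. With $c_1=t-q_0$ and $c_2=(\sigma^2+q)/\tau^2$,
$$Ry=G(y-q_0w)=G(c_1\bar w-c_2\xi). \tag{12}$$
By (4) and $ZZ^T\succeq A$,
$$N\ge\|K(y-q_0w)\|=\|K(c_1\bar w-c_2\xi)\|,\qquad |q|\le tN. \tag{13}$$

*Gaussian estimates.* There is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^6\le C$ such that
$$\|K\xi\|\le\Lambda\tau\nu,\qquad |\xi^TG\bar w|\le\Lambda\tau\|G\bar w\|,\qquad |\xi^TG\xi-\tau^2\operatorname{tr}G|\le\Lambda\tau^2\|G\|_F, \tag{14}$$
$$\tau\nu\le\operatorname{dist}(K\xi,\mathbb RK\bar w)+\Lambda\tau/\eta,\qquad \sigma\nu\le\operatorname{dist}(Ky,\mathbb RKw)+\Lambda\sigma/\eta. \tag{15}$$
The bounds (14) are the moment bounds for Gaussian linear and quadratic forms, applied conditionally on $(A,\bar w)$.

For the second bound in (15), condition on $Z$. The distance is a $(\sigma/\eta)$-Lipschitz function of $\varepsilon$, with second moment at least $\sigma^2(\nu^2-\eta^{-2})$. By the Gaussian Poincaré inequality, its mean is at least $\sigma\nu-2\sigma/\eta$. Gaussian concentration gives the claim. The first bound follows in the same way by conditioning on $(A,\bar w)$.

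*Bounding the error of $\hat q$.* Suppose $N>\sigma$. By (13), $\tau|c_2|\le2N$. Then (13)–(15) give
$$\tau\nu|c_2|\le N+\Lambda\tau|c_2|/\eta\le3\Lambda N/\eta,$$
$$|c_1|\,\|K\bar w\|\le N+|c_2|\,\|K\xi\|\le4\Lambda^2N/\eta .$$
Since $q-y^TRy=\xi^TRy$, equations (2) and (12) give the exact identity
$$D(q-\hat q)=\xi^TRy+T(q+\sigma^2)=c_1\,\xi^TG\bar w+c_2\,(\tau^2T-\xi^TG\xi).$$
By (11) and (14),
$$|D(q-\hat q)|\le\frac{C\Lambda^3\tau N}{\eta x}. \tag{16}$$

*A comparison slope.* Suppose $\operatorname{Re}D\ge1/4$, and let $f=y-DZ\beta=-\xi-tTw$. The update formula gives
$$Rf=-G\xi+Rw\Big[\bar w^TG\xi+t\big(\xi^TG\xi/\tau^2-T\big)\Big].$$
Use (11), (14), $\|Rw\|\le1/\eta$ and $\|G\bar w\|\le\|Gw\|+\Lambda\nu/x$ to obtain
$$\|Rf\|\le\frac{C\Lambda^2\tau(\nu+1/\eta)}{\eta x}.$$

Splitting at $s=2|\zeta|$ shows that $F(s)\le C|\zeta|^2/|s^2-\zeta^2|^2+C/(s^2+|\zeta|^2)$. Therefore
$$\|f\|_x^2\le C\eta\Big(|\zeta|^2\|Rf\|^2+f^*(ZZ^T+|\zeta|^2I)^{-1}f\Big)\le C\eta\Big(|\zeta|^2\|Rf\|^2+\|K\xi\|^2+t^2|T|^2\Big).$$

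For every $i\in\mathcal I$,
$$\beta_i-\frac{y_i}{\zeta D}=\frac{\beta_i(\zeta-s_i)}\zeta-\frac{f_i}{\zeta D}.$$
Let $a_0=\operatorname{Re}(1/(\zeta D))$, so that $|a_0|\le4/x$. Taking real parts and using $|T|\le5|D|$,
$$\|\beta-a_0y\|_x^2\le\frac{C\Lambda^4\tau^2(\nu+1/\eta)^2}{\eta x^2}. \tag{17}$$

*Collecting terms.* Write $\mathcal E=\tau^2/(\eta^3x^2)$. There are three cases.

1. If $\operatorname{Re}D<1/4$, then $\hat a=0$ and $\|\beta\|_x^2\le2t^2/(\pi\eta)$. By Lemma A.2, this case contributes at most $C\mathcal E$ in expectation.

2. If $\operatorname{Re}D\ge1/4$ and $N\le\sigma$, then $\hat a=0$. By (13) and (15), $\nu\le2\Lambda/\eta$. By (17) and (4),
$$\|\beta\|_x^2\le2\|\beta-a_0y\|_x^2+2a_0^2\|y\|_x^2\le C\Lambda^6\mathcal E .$$

3. If $\operatorname{Re}D\ge1/4$ and $N>\sigma$, then (4) and (16) give
$$\|\beta-\hat ay\|_x^2-\min_a\|\beta-ay\|_x^2=\frac{2(\operatorname{Im}(\hat q-q))^2}{\pi\eta N^2}\le C\Lambda^6\mathcal E .$$
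When $x\notin\mathcal X$, the minimum is itself at most $C\Lambda^4\mathcal E$, by (10) and (17).

Taking expectations proves the lemma. ∎

## Appendix B. Proof of Theorem 4.2

By scaling, take $\sigma=1$. In each case we put a prior on $(X,\beta)$ and bound the average risk of $\phi$ from below. We then bound the average of $\mathcal R^*(X_\delta,\beta_\delta)$ from above by exhibiting a bounded equivariant estimator, as Property 3.1 allows.

*Removing strong factors.* We use block-diagonal designs $X=X_0\oplus LI$, with $\beta$ supported on the first block. The second block may be empty. Let $Z_0$ be the block of $Z$ corresponding to $X_0$.

Fix the noise and let $L\to\infty$. By Weyl's inequality, the number of singular values of $Z$ that stay bounded equals the number of singular values of $Z_0$. For these, the equations $Zv=su$ and $Z^Tu=sv$ force the second blocks of $u$ and $v$ to be $O(1/L)$. Every subsequential limit of these triples is thus a singular value decomposition of $Z_0$.

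Almost surely, $Z_0$ has distinct positive singular values, so the triples converge up to sign. By bounded convergence, it suffices to analyze our comparison estimators on $Z_0$ and then take $L$ large. The lower bounds for $\phi$ do not depend on $L$.

### B.1 The Case $p>n$

Let $\ell=\log(2d)$ and $k=\min\{n,\lceil\sqrt d/\ell\rceil\}$, so that $k\le2d$. For large constants $B$ and $M\ge2(B+1)$, set
$$\theta_j=M(\sqrt d+j\ell)\in[M\sqrt d,\,4M\sqrt d],\qquad j\le k .$$
Let $S=\operatorname{diag}(\theta_j)$ and $X_0=[S\ \ 0]\in\mathbb R^{k\times(k+d)}$. Let $\beta=\sum_{j\le k}(b_j/\theta_j)e_j$, where the $b_j$ are independent and uniform on $\{\pm B,\pm(B+1)\}$. Then $\beta\in\operatorname{rowspan}(X)$ and $\|\beta\|\le1$.

*Lower bound.* The data depend on $b_j$ only through $b_j+\varepsilon_j$. Even if the sign of $b_j$ is revealed, estimating it has Bayes risk at least an absolute constant. Hence the average risk of $\phi$ is at least
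$$\frac{ck}{M^2d}, \tag{18}$$
with $c$ independent of $B$ and $M$.

*The oracle.* Passing to $(X_\delta,\beta_\delta)$ only divides $M$ and $L$ by $\sqrt{1+\delta}\le\sqrt2$, so it suffices to treat $\delta=0$. Order the $k$ smallest singular values increasingly, and use
$$\beta^\circ=\sum_{j\le k}\frac{|b_j|}{\theta_j}\operatorname{sign}(u_j^Ty)\,v_j .$$

Write $Z_0=X_0+W_0$ and $Z_0Z_0^T-(k+d)I=S^2+E$. Every entry of $E$ has second moment at most $CM^2d$. With $\gamma=M^2\ell\sqrt d$, we have $|\theta_i^2-\theta_j^2|\ge2\gamma|i-j|$. Fix $j$ and put
$$\Gamma=\operatorname{diag}\big(\gamma\max\{1,|i-j|\}\big)_{i\le k}^{-1/2},\qquad \chi=\|\Gamma E\Gamma\|_F .$$
Then $\mathbb E\chi^2\le CM^2d\,(\ell/\gamma)^2=C/M^2$.

On the circle $|z-\theta_j^2|=\gamma$, the diagonal entries of $\Gamma(S^2-zI)\Gamma$ have modulus at least one. Suppose $\chi\le1/2$. Then $S^2+tE-zI$ is invertible on the circle for all $t\in[0,1]$, so the circle encloses exactly the $j$th eigenvalue of $S^2+E$. On the circle, the resolvents at $t=0$ and $t=1$ differ in norm by at most $2\chi/\gamma$. By contour integration, the two spectral projectors differ by at most $2\chi$.

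Choosing signs so that $u_j^Te_j\ge0$, we get $\|u_j-e_j\|\le C\chi$. This also holds trivially when $\chi>1/2$. Since $v_j$ is the normalization of $Z_0^Tu_j$,
$$\|v_j-e_j\|\le8\|u_j-e_j\|+\frac{2\|W_0\|}{M\sqrt d}.$$
As $\mathbb E\|W_0\|^2\le Cd$, both vectors have mean squared error at most $C/M^2$.

Next, $u_j^Ty=b_j+(u_j-e_j)^Tb+u_j^T\varepsilon$. The $b_i$ are independent, centered and independent of $Z_0$. So the sign of $u_j^Ty$ differs from that of $b_j$ with probability at most $C/M^2+2e^{-B^2/8}$. The limiting average risk of $\beta^\circ$ is therefore at most
$$\frac{CB^2k}{M^2d}\big(M^{-2}+e^{-B^2/8}\big).$$
Choose $B$, then $M$, then $L$, so that the average risk of $\beta^\circ$ is at most a quarter of (18). Some $b$ then satisfies the claim.

### B.2 The Case $p\le n$

Let $n_0=n-p+1$, and let $X_0$ be a single column $g\sim\mathcal N(0,Mn_0^{-1/2}I_{n_0})$. Let $\beta=be_1$, with $b$ uniform on $\{1,1+\Delta\}$ and $\Delta\le1$.

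*Lower bound.* The informative data are $n_0$ independent pairs with law $\mathcal N(0,\Sigma_b)$, where
$$\Sigma_b=I+Mn_0^{-1/2}(1,b)^T(1,b)\succeq I .$$
The Kullback–Leibler divergence between the two hypotheses is at most $\frac{n_0}2\|\Sigma_1-\Sigma_{1+\Delta}\|_F^2\le CM^2\Delta^2$. With $\Delta=c/M$, their total variation distance is at most $1/4$.

Condition the prior on $\|g\|^2\ge c_0M\sqrt{n_0}$. For a small absolute constant $c_0$, this event has probability at least $7/8$. The total variation distance is then at most $1/2$. By the two-point bound, the average risk of $\phi$ is at least $c/M^2$.

*The oracle.* Use $\|\beta_\delta\|\operatorname{sign}(u^Ty)\,v$, where $(u,v)$ belongs to the smallest singular value of $Z$. As $L\to\infty$, this converges to $\beta_\delta$ unless
$$\big\langle g/\sqrt{1+\delta}+w,\ bg+\varepsilon_0\big\rangle\le0,$$
where $w$ and $\varepsilon_0$ are independent standard Gaussian vectors in $\mathbb R^{n_0}$. The inner product has mean at least $\|g\|^2/\sqrt2$. Gaussian tail bounds for the linear terms and Bernstein's inequality for $\langle w,\varepsilon_0\rangle$ bound the probability of this event by
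$$C\exp\big(-c\min\{\|g\|^2,\ \|g\|^4/n_0\}\big)\le Ce^{-cM}.$$
For a large constant $M$, and then large $L$, the average oracle risk is at most a quarter of the lower bound $c/M^2$. Some $(g,b)$ then satisfies the claim. ∎

## References

- Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA*.
- Agarwal, A., Shah, D. and Shen, D. (2020). On model identification and out-of-sample prediction of PCR: applications to synthetic controls. arXiv:2010.14449.
- Agarwal, A., Shah, D., Shen, D. and Song, D. (2021). On robustness of principal component regression. *JASA*.
- Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*
- Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*.
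- Dang, H., Patil, P. and Rinaldo, A. (2027). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
- Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.*
- Fuller, W. A. (1987). *Measurement Error Models*. Wiley.
- Gleser, L. J. (1981). Estimation in a multivariate "errors in variables" regression model: large sample results. *Ann. Statist.*
- James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.*
- Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.*
- Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
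- Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*.
- Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. *Ann. Statist.*
- Loubaton, P. and Vallet, P. (2011). Almost sure localization of the eigenvalues in a Gaussian information plus noise model. *Electron. J. Probab.*
- Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
- Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*
- Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. *Ann. Statist.*
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*
- Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.
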